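# The Best Selection Among All Solutions of Undersampled Uncorrelated Linear Discriminant Analysis for Gaussian Data in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** For undersampled data, the optimization problem that defines uncorrelated linear discriminant analysis (ULDA) has many solutions, and some rule must select one. We determine how much class separation the best rule can keep as the sample size grows. The data come from $k$ fixed Gaussian classes in an infinite-dimensional Hilbert space, with a common injective covariance and affinely independent means at finite Mahalanobis distances. The results are the following: (i) when the effective dimension of the covariance is regularly varying with index $\beta\in[0,1]$, for example when its eigenvalues decay like $j^{-1/\beta}$ with $0<\beta<1$, we find the exact limit of the population ULDA criterion that a rule can guarantee with any fixed number $l\ge k-1$ of columns; (ii) for $l=k-1$ the minimum-norm solution attains this limit, but it loses information unless $\beta=1$, and for $\beta=0$ every rule is asymptotically useless on some fixed problem; (iii) a rule that attains the Bayes error on every problem exists if and only if $l\ge 2(k-1)$. With $l=k-1$, such a rule exists if the ratio of unlabeled to labeled observations tends to infinity, and does not exist if this ratio has a finite limit.

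**Key words.** uncorrelated linear discriminant analysis, undersampled problems, minimum-norm solution, data piling, functional data, individual lower bounds

**AMS subject classifications.** 62H30, 15A09, 60B20, 62R10, 68T10

## 1. Introduction

Uncorrelated linear discriminant analysis (ULDA) [2], [3] seeks a linear transformation $G^T$ whose features are uncorrelated on the training set and have the largest between-class scatter. When there are fewer samples than dimensions, this requirement is far from determining $G$.

Chu, Goh, and Hung [1] parameterized all solutions. Apart from a rotation, there are two free parameters. The first, $\mathcal N_1$, appends columns to the necessary $k-1$. The second, $\mathcal N_2$, adds components orthogonal to the centered data. They asked which solution should be used, and showed that the minimum-norm solutions, which use neither parameter, are singled out by the training ratio of between-class to within-class distance together with a Mahalanobis classification rule. A later proposal selects the solution of least $\ell_1$-norm [4].

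Neither criterion says how well the selected solution separates new observations, or whether another selection would do better. We answer both questions for Gaussian data in an infinite-dimensional Hilbert space. This is the usual model for functional data [21], [22], and in it every sample is undersampled.

Much is known about particular selections. For two classes the minimum-norm solution is the maximal data piling direction [5], whose behavior under spiked covariances is studied in [6], [7]. In regression, minimum-norm interpolation is consistent only for very slowly decaying spectra [8], and eigenvalues $j^{-\alpha}$ multiply the optimal risk by $\alpha$ [9], [10], [11]. Other norms are treated in [12], [13], [14], [15]. In Sobolev-type spaces, overfitting estimators of nearly minimal norm are inconsistent, but a change of norm with the sample size restores consistency [16]. Nonlinear interpolation can be universally consistent in finite dimensions [29].

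Less is known about arbitrary selections. The lower bound of [17] covers all linear interpolators, but it is of the order of sample size divided by dimension, and so it vanishes here. The optimal interpolator of [18] needs the population covariance. In finite dimensions, a random rotation shows that leaving the span of the data does not help in the worst case; see [19] for this idea. That argument changes the distribution with the sample size. It cannot exclude a rule that is consistent for each fixed distribution, and a Hilbert space has no uniformly random rotation.

Put $q=k-1$. For Gaussian classes with a common covariance, under the assumptions of section 2, we prove the following.

(i) For every index $\beta$ of the covariance and every fixed $l\ge q$, the best limit of the population criterion that a rule can guarantee is its optimal value minus the $\max(2q-l,0)$ smallest of $q$ explicit losses (Theorems 6 and 9). The impossibility half covers all measurable, possibly randomized, rules. It holds for one fixed distribution along the whole sequence of sample sizes.

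(ii) For $l=q$, the minimum-norm solution is optimal in this worst-case sense. For two equiprobable classes at Mahalanobis distance $\Delta$, the optimal limiting error is
$$\Phi\left(-\frac{\sqrt\beta\,\Delta^2}{2\sqrt{\Delta^2+4(1-\beta)}}\right). \tag{1}$$

(iii) Attaining the Bayes error on every problem requires exactly $2q$ columns (Corollary 11). With $q$ columns it is possible if the ratio of unlabeled to labeled observations diverges, and impossible if the ratio has a finite limit (Theorem 10).

Thus the parameter $\mathcal N_2$ can remove all of the loss, but no rule can always find a suitable $\mathcal N_2$ from the training set. The parameter $\mathcal N_1$, which only lowers the training ratio in [1], can be used to remove all of the loss.

The limit for the minimum-norm solution is the discriminant analogue of the regression formulas in [9], [10], [11], and we prove it by the standard leave-one-out method [23]. Consistency of regularized discriminant directions is also known; see [22]. The main new parts are the bound for all rules and the exact dependence on $l$. Drawing one distribution at random to obtain a bound for all sample sizes is an established device [20]. Our contribution there is an ensemble that replaces the missing random rotation and has the required eigenvalue decay.

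## 2. Uncorrelated LDA

Let $\mathcal H$ be a real separable Hilbert space of infinite dimension. A finite list of vectors is written as a matrix, and $T$ as a superscript denotes the adjoint. We write $\|\cdot\|$ for the vector and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the Loewner order.

Let $A=[a_1\ \cdots\ a_n]$ be a data matrix with $k\ge2$ classes of sizes $n_i$ and centroids $c^{(i)}$, and put $q=k-1$, $\nu=n-k$. Lemma 1 of [1] gives an orthogonal matrix $O$, depending only on the class sizes, such that $AO=[A_1\ A_2\ A_3]$ has blocks of widths $1,q,\nu$, and the between-class, within-class, and total scatter operators are
$$S_b=A_2A_2^T,\qquad S_w=A_3A_3^T,\qquad S_t=S_b+S_w .$$
The first column of $O$ is constant, the next $q$ are constant on classes, and the remaining ones sum to zero on each class. For $q\le l\le n-1$, ULDA with $l$ columns is the problem
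$$\text{maximize }\ \mathrm{Trace}(G^TS_bG)\quad\text{subject to}\quad G^TS_tG=I_l . \tag{2}$$
We need the following form of Theorems 4 and 8 of [1].

**Lemma 1.** *Let the columns of $[A_2\ A_3]$ be linearly independent. An $l$-dimensional subspace is the range of a solution of (2) if and only if $S_t$ is positive definite on it and it contains a $q$-dimensional subspace annihilated by $A_3^T$. The solutions of least Frobenius norm have $l=q$ and the same range as $(I-P_3)A_2$, where $P_3$ is the orthogonal projector onto $\mathrm{range}(A_3)$.*

*Proof.* As $G$ runs through the feasible set, $[A_2\ A_3]^TG$ runs through all $(n-1)\times l$ matrices with orthonormal columns. The objective is the squared Frobenius norm of the first $q$ rows. It is at most $q$, with equality exactly when the range contains $\mathbf R^q\times\{0\}$. This proves the first claim. After a rotation, the first $q$ columns of a solution are annihilated by $A_3^T$. Dropping the other columns and projecting onto $\mathrm{range}(S_t)$ gives a solution of smaller norm, unless neither step changes anything. Finally, $\mathrm{range}(S_t)\cap\ker A_3^T=\mathrm{range}((I-P_3)A_2)$. ∎

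We call the $q$-dimensional subspace in Lemma 1 the *piling subspace* of the solution, because it maps each training class to a single point.

**The model.** Fix class probabilities $\pi_i>0$, and let the class sizes be deterministic with $n_i/n\to\pi_i$. Observations are independent, and class $i$ has distribution $N(\mu_i,\Sigma)$, where $\Sigma$ is injective and of trace class. Write $\Sigma=LL^T$ with $L:\ell^2\to\mathcal H$ injective. An observation is then $\mu_i+Lz$, where $z$ is a sequence of independent standard normal variables. The hypothesis of Lemma 1 holds almost surely.

We have $A_2/\sqrt n=[c^{(1)}\cdots c^{(k)}]C_n$ for a $k\times q$ matrix $C_n$. With the construction of [1], $C_n$ converges to a matrix $C_\infty$ satisfying $C_\infty C_\infty^T=\mathrm{diag}(\pi)-\pi\pi^T$. Let $\pi_iy_i^T$ be the $i$th row of $C_\infty$, and put $\mu=\sum\pi_i\mu_i$ and $B=[\mu_1\cdots\mu_k]C_\infty$. Then $\mu_i=\mu+By_i$, and $BB^T$ is the population between-class scatter. We assume that
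$$B=L\Theta\ \text{ for some }\Theta\text{ with columns in }\ell^2,\qquad F:=\Theta^T\Theta\succ0 .$$
This says that the means are affinely independent and at finite Mahalanobis distances. The eigenvalues of $F$ are the population Fisher ratios. For two equiprobable classes, $F=\Delta^2/4$. A *problem* is a choice of $(\mu_1,\dots,\mu_k,\Sigma)$ with these properties. For every problem,
$$A_3=LZ^T,\qquad A_2/\sqrt n=LD,\qquad D=\Theta_n+W/\sqrt n, \tag{3}$$
where $\Theta_n\to\Theta$ is deterministic, and $Z$ (of size $\nu\times\infty$) and $W$ (of size $\infty\times q$) have independent standard normal entries.

A problem has *index* $\beta\in[0,1]$ if its effective dimension $\mathrm{df}(r)=\mathrm{Trace}\,\Sigma(\Sigma+rI)^{-1}$ satisfies
$$\mathrm{df}(xr)/\mathrm{df}(r)\to x^{-\beta}\quad\text{as } r\downarrow0,\ \text{for every }x>0 .$$
By the Abelian theorems of regular variation [24], eigenvalues $j^{-1/\beta}$ times a slowly varying factor give index $\beta\in(0,1)$. Eigenvalues $1/(j\log^2(j+1))$ give index $1$, and eigenvalues $e^{-j(1+o(1))}$ give index $0$.

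**Performance.** A *selection rule* is a sequence of measurable, possibly randomized, maps from the training set to solutions $G_n$ of (2), with $l$ fixed. It may depend on $\pi$, $\beta$, $F$, and any fixed basis of $\mathcal H$. In particular, one may keep only the first $m\ge n-1$ coordinates, with $m$ depending on $n$, and apply any method of [1], [3], [4].

The population version of the ULDA criterion is
$$J(G)=\mathrm{Trace}\big((G^T(\Sigma+BB^T)G)^{-1}G^TBB^TG\big).$$
Let $e(G)$ be the least error of any classifier that sees a new observation $h$ only through $G^Th$. Both quantities are determined by
$$M(G)=\Theta^TP_{\mathcal V}\Theta,\qquad \mathcal V=\mathrm{range}(L^TG),$$
where $P_{\mathcal V}$ is the orthogonal projector onto $\mathcal V$. We also write $M(\mathcal V)$ for this matrix. Put $R(M)=M(I+M)^{-1}$, and let $\mathcal E(M)$ be the Bayes error for the classes $N(M^{1/2}y_i,I_q)$ with probabilities $\pi_i$. The Bayes error of the original problem is $\mathcal E(F)$, and we put $J^*=\mathrm{Trace}\,R(F)$.

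**Lemma 2.**

(i) *$0\preceq M(G)\preceq F$, $\ J(G)=\mathrm{Trace}\,R(M(G))$, and $e(G)=\mathcal E(M(G))$.*

(ii) *$x^TR(M(\mathcal V))x=\max_{v\in\mathcal V}\{2x^T\Theta^Tv-\|v\|^2-\|\Theta^Tv\|^2\}$. Enlarging $\mathcal V$ by $s$ dimensions adds a positive semidefinite matrix of rank at most $s$ to $R(M(\mathcal V))$.*

(iii) *$\mathcal E$ is continuous and nonincreasing in the Loewner order. If $M\preceq F$ and $M\ne F$, then $\mathcal E(M)>\mathcal E(F)$.*

*Proof.* Let $V$ be an orthonormal basis of $\mathcal V$ and $Y=V^T\Theta$. Up to an invertible affine map, the reduced classes are $N(Yy_i,I)$. Also $M=Y^TY$ and $Y^T(I+YY^T)^{-1}Y=R(M)$. This gives (i) and the formula in (ii). The rank statement holds for $M$, and hence for $R(M)=I-(I+M)^{-1}$.

Continuity in (iii) is clear. If $M'\preceq M$, then $M'^{1/2}=TM^{1/2}$ with $\|T\|\le1$. An observation $u$ for $M$ yields the observation $u'=Tu+(I-TT^T)^{1/2}z$ for $M'$, which proves monotonicity. Now let $M=F\ne M'$. Given $u'$ and the class, $u$ is Gaussian with nonzero covariance $I-T^TT$. The Bayes decision for $F$ is almost everywhere unique. Since the means are affinely independent, it takes different values at the two ends of every line. It is therefore not a function of $u'$, and the inequality is strict. ∎

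Below, *eventually* means almost surely for all large $n$, and all limits are almost sure. They follow from the Borel–Cantelli lemma, so samples of different sizes may be nested or dependent in any way. The letters $c,C$ denote positive constants independent of $n$. We use four standard facts [25], [26], [27], in which $\Gamma$, $z$, $z'$, $z_j$ have independent standard normal entries.

- **(G1)** If $z_j\in\mathbf R^p$, $0\le b_j\le b$, and $\bar b=\sum b_j<\infty$, then $\|\sum b_jz_jz_j^T-\bar bI\|\le C(\sqrt{\bar bbp}+bp)$ with probability at least $1-2e^{-p}$, where $C$ is absolute.
- **(G2)** $\|S\Gamma T\|\le\|S\|\|T\|_F+\|S\|_F\|T\|+x\|S\|\|T\|$ with probability at least $1-e^{-x^2/2}$.
- **(G3)** If $\Gamma$ is $p\times p'$ with $p\ge p'$, its least singular value is at least $\sqrt p-\sqrt{p'}-x$ with probability at least $1-e^{-x^2/2}$.
- **(G4)** The fourth central moments of $z^TSz$ and $z^TSz'$ are at most $C\|S\|_F^4$.

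## 3. New results

For $\beta\in[0,1]$ and $f>0$, define
$$F_\beta=\beta F^2\big(F+(1-\beta)I\big)^{-1},\qquad \delta_\beta(f)=\frac{(1-\beta)f}{(1+f)(\beta f+1-\beta)} .$$
A direct calculation gives $R(F)-R(F_\beta)=\delta_\beta(F)$. Let
$$\mathcal L(\beta,F,l)=\text{the sum of the }\max(2q-l,0)\text{ smallest eigenvalues of }\delta_\beta(F). \tag{4}$$
We first construct a rule that loses at most $\mathcal L$ (Theorem 6). We then show that no rule can guarantee a smaller loss (Theorem 9). Both proofs use the next two lemmas.

Let $\Lambda=\mathrm{diag}(\lambda_j)$, with $\lambda_1\ge\lambda_2\ge\cdots>0$ summable. Let $z_j\in\mathbf R^\nu$ be the columns of $Z$, let $\Pi$ be the orthogonal projector in $\ell^2$ onto $\mathrm{range}(\Lambda^{1/2}Z^T)$, and put
$$Q=\Lambda^{1/2}(I-\Pi)\Lambda^{1/2}=\Lambda-\Lambda Z^T(Z\Lambda Z^T)^{-1}Z\Lambda .$$

**Lemma 3.** *Let $\mathrm{df}(r)=\sum\lambda_j/(\lambda_j+r)$ have index $\beta\in(0,1]$, and define $\kappa$ by $\mathrm{df}(\kappa)=\nu$. Then $\|Q\|\le C\kappa$ eventually, and for fixed $\theta,\theta'\in\ell^2$,*
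$$\frac{\theta^TQ\theta'}{\kappa}\to\theta^T\theta',\quad \frac{\theta^TQ^2\theta'}{\kappa^2}\to\frac{\theta^T\theta'}\beta,\quad \frac{\mathrm{Trace}\,Q}{\nu\kappa}\to1,\quad \frac{\mathrm{Trace}\,Q^2}{\nu\kappa^2}\to\frac1\beta-1 .$$

*Proof.* Note that $\kappa\to0$. We bound $Q$, embed it in a family $Q_\tau$, find the limits of $Q_\tau$, and differentiate in $\tau$.

*Argument 1.* Choose a constant $b$ with $\mathrm{df}(b\kappa)\le\nu/16$ for large $\nu$, and let $j_0$ be the number of $\lambda_j>b\kappa$. Then $j_0\le\nu/8$ and $\sum_{j>j_0}\lambda_j\le b\kappa\nu$. By (G1), eventually
$$\Big\|\sum_{j>j_0}\lambda_jz_jz_j^T\Big\|\le C\nu\kappa . \tag{5}$$
Let $\|u\|=1$, $\Pi u=0$, and $v=\Lambda^{1/2}u$, so that $\sum v_jz_j=0$. We have $\sum_{j>j_0}v_j^2\le b\kappa$, and (5) gives $\|\sum_{j\le j_0}v_jz_j\|^2\le C\nu\kappa$. By (G3), $\sum_{j\le j_0}v_j^2\le C\kappa$. Hence $\|Q\|\le C\kappa$.

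*Argument 2.* Fix $\tau\in[0,1]$, put $\omega_j=\lambda_j/(1+\tau\lambda_j/\kappa)$, and define $Q_\tau$ and $\mathrm{df}_\tau$ with $\omega_j$ in place of $\lambda_j$. We have
$$d^TQd=\max\{2d^Tv-v^T\Lambda^{-1}v:\ v\in\mathrm{range}(\Lambda^{1/2}),\ Zv=0\}.$$
The replacement adds $\tau\|v\|^2/\kappa$ to the quadratic term. Therefore
$$Q_\tau=Q(I+\tau Q/\kappa)^{-1}. \tag{6}$$
Moreover, for every $\rho>0$,
$$\frac{\mathrm{df}_\tau(\kappa\rho)}\nu=\frac{\mathrm{df}(\kappa\rho/(1+\tau\rho))}{\nu(1+\tau\rho)}\to\rho^{-\beta}(1+\tau\rho)^{\beta-1}. \tag{7}$$
The limit decreases strictly from $\infty$ to $0$. Let $\rho_\tau$ be the point where it equals $1$. As $\tau\downarrow0$,
$$\rho_\tau=1-(1/\beta-1)\tau+O(\tau^2),\qquad \frac{\rho_\tau}{1+\tau\rho_\tau}=1-\tau/\beta+O(\tau^2). \tag{8}$$

*Argument 3.* Put $K=\sum\omega_jz_jz_j^T$, $K_j=K-\omega_jz_jz_j^T$, $t=\mathrm{Trace}\,K^{-1}$, and $t_j=z_j^TK_j^{-1}z_j$. Fix an integer $p$.

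By (7), the sum of the numbers $\min(\omega_j/(c\kappa),1)$ exceeds any prescribed multiple of $\nu$ if $c$ is small. By monotonicity, the same is true of the sum over the odd $j>p$, and of the sum over the even $j>p$. Thus (G1) shows that, outside an event of probability at most $4e^{-\nu}$, the corresponding two parts of $K$ are both $\succeq c\kappa\nu I$. Call this good event $\mathcal A$. On $\mathcal A$ we have $K_j\succeq c\kappa\nu I$ for all $j$. Also, (5) shows that eventually $K$ has at least $7\nu/8$ eigenvalues at most $C\nu\kappa$, so $\kappa t$ is bounded below.

On $\mathcal A$, interlacing gives $|t-\mathrm{Trace}\,K_j^{-1}|\le1/(c\kappa\nu)$. The part of $K$ of parity opposite to $j$ is independent of $z_j$. Applying (G4) conditionally on $K_j$, we obtain
$$\mathbf E\big[1_{\mathcal A}\,\kappa^4|t_j-t|^4\big]\le C\nu^{-2}\quad\text{for all }j .$$
The weights $\omega_j/(\nu(\omega_j+\kappa))$ are deterministic and sum to at most $1$. By Jensen's inequality and the Borel–Cantelli lemma,
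$$\varepsilon_\nu:=\frac1\nu\sum_j\frac{\omega_j}{\omega_j+\kappa}\,\kappa|t_j-t|\to0 .$$

The Sherman–Morrison formula and the identity $\mathrm{Trace}(K^{-1}K)=\nu$ give
$$(Q_\tau)_{jj}=\frac{\omega_j}{1+\omega_jt_j},\qquad \nu=\sum_j\frac{\omega_jt_j}{1+\omega_jt_j}=\sum_jt_j(Q_\tau)_{jj}.$$
Replacing $t_j$ by $t$ in the $j$th term of the first sum changes it by at most $|t_j-t|\,\omega_j/(1+\omega_jt)$. Hence $|\nu-\mathrm{df}_\tau(1/t)|\le C\nu\varepsilon_\nu$, and (7) gives $1/(\kappa t)\to\rho_\tau$. Next, $(Q_\tau)_{jj}\le\min(\omega_j,C\kappa)$, so the second sum gives $|\nu-t\,\mathrm{Trace}\,Q_\tau|\le C\nu\varepsilon_\nu$. Consequently
$$\mathrm{Trace}\,Q_\tau/(\nu\kappa)\to\rho_\tau . \tag{9}$$

By the Woodbury formula, the leading $p\times p$ block of $Q_\tau$ is the inverse of
$$\mathrm{diag}(\omega_1^{-1},\dots,\omega_p^{-1})+[z_i^TK_{>p}^{-1}z_j]_{i,j\le p},\qquad K_{>p}=\sum_{j>p}\omega_jz_jz_j^T .$$
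By (G4) and interlacing, $\kappa$ times this matrix tends to $(\tau+1/\rho_\tau)I$. Since $p$ is arbitrary and $\|Q_\tau\|\le C\kappa$, it follows that
$$\theta^TQ_\tau\theta'/\kappa\to\frac{\rho_\tau}{1+\tau\rho_\tau}\,\theta^T\theta' . \tag{10}$$

*Argument 4.* Taking $\tau=0$ in (9) and (10) gives the two limits for $Q$. By (6),
$$0\preceq\frac{Q^2}{\kappa^2}-\frac{Q-Q_\tau}{\tau\kappa}\preceq C\tau\frac Q\kappa .$$
Let $\nu\to\infty$, then let $\tau\downarrow0$ through rational values. Equations (8)–(10) and polarization give the two limits for $Q^2$. ∎

Let $W_0$ (of size $\infty\times1$) and $\Gamma'$ (of size $\infty\times q$) be standard normal matrices, independent of each other and of $(Z,W)$. Let $D_0=\bar\theta_n+W_0/\sqrt n$, where $\bar\theta_n\to0$ in $\ell^2$ is deterministic. Define
$$V_1=QD/\kappa,\qquad V_2=QD_0/\kappa,\qquad V_3=\Lambda^{1/2}(I-\Pi)\Gamma'/\sqrt{\kappa n}.$$

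**Lemma 4.** *Under the assumptions of Lemma 3, $M(\mathrm{range}\,V_1)\to F_\beta$. If $\beta<1$, then also $M(\mathrm{range}[V_1\ V_2\ V_3])\to F_\beta$.*

*Proof.* Put $T=\Lambda^{1/2}(I-\Pi)/\sqrt\kappa$, so that $TT^T=Q/\kappa$. Eventually $\|T\|\le C$ and $\|T\|_F^2\le Cn$. In particular, $\Theta_n$ and $\bar\theta_n$ may be replaced by their limits.

Condition on $Z$. Every inner product between columns of $\Theta$ and the $V_i$ is a sum of terms $\theta^TS\theta'$, $n^{-1/2}\theta^TSw$, and $n^{-1}w^TSw'$. Here $S$ is a product of factors $T$ and $T^T$, and $w,w'$ are columns of $W$, $W_0$, or $\Gamma'$. The last two kinds of term have fourth central moments $O(n^{-2})$, so they can be replaced by their conditional means. Lemma 3 now gives
$$\Theta^TV_1\to F,\qquad V_1^TV_1\to\frac{F+(1-\beta)I}\beta,\qquad V_2^TV_2\to\frac1\beta-1,\qquad V_3^TV_3\to I .$$
The products $\Theta^TV_2$, $\Theta^TV_3$, and $V_i^TV_j$ with $i\neq j$ tend to zero. Both claims follow from $M(\mathrm{range}\,V)=\Theta^TV(V^TV)^{-1}V^T\Theta$. ∎

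The additional columns will be taken from a regularized discriminant. Define
$$\eta=n^{-1/8},\qquad \hat B=A_2/\sqrt n,\qquad \hat G=(S_w/\nu+\eta I)^{-1}\hat B,\qquad \hat F=\hat B^T\hat G. \tag{11}$$
The columns of $\hat G$ lie in $\mathrm{range}(S_t)$, because this space contains the columns of $\hat B$ and is invariant under $S_w$. Also $\hat F\succ0$ almost surely.

**Lemma 5.** *For every problem, $L^T\hat G\to\Theta$ and $\hat F\to F$.*

*Proof.* The quantities $\|S_w/\nu-\Sigma\|_F$ and $\|\hat B-L\Theta_n\|_F$ have eighth moments $O(n^{-4})$, so both are eventually at most $n^{-1/3}$. The resolvent identity gives
$$\|\hat G-(\Sigma+\eta I)^{-1}L\Theta_n\|\le C\eta^{-2}n^{-1/3}\to0 .$$
The contractions $L^T(\Sigma+\eta I)^{-1}L$ converge strongly to $I$, which proves the first limit. The second follows from $\hat F=\Theta_n^TL^T\hat G+O(n^{-1/3}\eta^{-1})$. ∎

**Theorem 6.** *Let $G_n^0$ be a minimum-norm solution of (2).*

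(i) *For every problem of index $\beta\in(0,1]$, $M(G_n^0)\to F_\beta$.*

(ii) *Let $l=q+s$ and $\beta\in[0,1]$. From an orthonormal eigenbasis of $\hat F$, take the $\min(s,q)$ vectors $x$ whose eigenvalues give the largest values of $\delta_\beta$. There is a solution $G_n$ with $l$ columns whose range contains $\mathrm{range}(G_n^0)$ and these vectors $\hat Gx$. For every problem of index $\beta$,*
$$\liminf J(G_n)\ge J^*-\mathcal L(\beta,F,l).$$

(iii) *If $l\ge2q$, this rule does not depend on $\beta$, and $M(G_n)\to F$ for every problem, whether or not it has an index.*

*Proof.* Choose $L$ so that $L^TL=\Lambda$ is the diagonal matrix of eigenvalues of $\Sigma$. By (3), $L^T(I-P_3)A_2/\sqrt n=QD$. Part (i) therefore follows from Lemmas 1 and 4.

All the vectors named in (ii) lie in $\mathrm{range}(S_t)$. Extend their span, if necessary, to an $l$-dimensional subspace of $\mathrm{range}(S_t)$. By Lemma 1 it is the range of a solution.

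We compute $J(G_n)$ as a trace in the eigenbasis of $\hat F$. If $x$ is a chosen eigenvector, then $v=L^T\hat G(I+\hat F)^{-1}x$ belongs to $\mathrm{range}(L^TG_n)$. By Lemma 5, $v=\Theta(I+F)^{-1}x+o(1)$, and Lemma 2(ii) gives
$$x^TR(M(G_n))x\ge x^TR(F)x-o(1).$$
For the other eigenvectors we use $R(M(G_n))\succeq R(M(G_n^0))\succeq R(F_\beta)-o(1)I$. This follows from (i) when $\beta>0$ and is trivial when $\beta=0$. Thus $J^*-J(G_n)$ is at most the sum of $x^T\delta_\beta(F)x$ over the unchosen eigenvectors, plus $o(1)$. Since $\hat F\to F$, that sum tends to (4).

In (iii), the range of $G_n$ contains that of $\hat G$, so $F\succeq M(G_n)\succeq M(\hat G)\to F$. ∎

We now construct problems on which no rule does better. Fix $\beta\in[0,1)$ and $F\succ0$, and put
$$\lambda_j=j^{-1/\beta}\log(j+e)\quad\text{if }\beta>0,\qquad \lambda_j=e^{-j}\quad\text{if }\beta=0 .$$
Let $\Omega$ be a covariance on $\mathcal H$ with a complete set of eigenvectors and eigenvalues $\sigma_i=1/((i+1)\log^2(i+1))$. Draw $\xi_1,\xi_2,\dots$ independently from $N(0,\Omega)$, once for all $n$ and independently of the sampling noise. Set
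$$Lv=\sum_j\sqrt{\lambda_j}\,v_j\xi_j,\qquad \Sigma=LL^T,\qquad \Theta=\begin{bmatrix}F^{1/2}\\0\end{bmatrix},\qquad \mu_i=L\Theta y_i . \tag{12}$$
We call (12) the *ensemble of index $\beta$*. From here on, $\Lambda$ and $Q$ are formed with these deterministic $\lambda_j$, which are not the eigenvalues of $\Sigma$.

**Lemma 7.** *Almost surely, (12) is a problem of index $\beta$ with the prescribed matrix $F$. The $j$th eigenvalue of $\Sigma$ is $(1+o(1))j^{-1/\beta}$ if $\beta>0$, and $e^{-j(1+o(1))}$ if $\beta=0$.*

*Proof.* In the eigenbasis of $\Omega$ we have $L=\Omega^{1/2}\Gamma\Lambda^{1/2}$ with $\Gamma$ standard normal, so $\mathbf E\|L\|_F^2<\infty$. The $\xi_j$ are independent samples from a measure of full support and are therefore dense in $\mathcal H$. Hence $\Sigma$ is injective. Likewise, the rows of $\Gamma\Lambda^{1/2}$ are dense in $\ell^2$, so $L$ is injective.

Write $\lambda_j(\Sigma)$ for the eigenvalues of $\Sigma$. We have $\sum_{i>p}\sigma_i\sim1/\log p$ and $p\sigma_p=o(1/\log p)$. Restrict $L$ to the first $j$ coordinates, discard its first $j$ rows, and apply (G1). The Courant–Fischer theorem gives
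$$\lambda_j(\Sigma)\ge(1-o(1))\lambda_j/\log j .$$
For the upper bound, let $p=\lceil\varepsilon j\rceil$ and discard the first $p$ rows and $j-1$ columns of $L$. This is a change of rank at most $p+j-1$. Since $\sum_{i\ge j}\lambda_i=O(j\lambda_j)$, (G2) with $x=\sqrt j$ gives
$$\sqrt{\lambda_{j+p}(\Sigma)}\le\Big(\lambda_j\sum_{i>p}\sigma_i\Big)^{1/2}+O\big(\sqrt{j\sigma_p\lambda_j}\big)=(1+o(1))\sqrt{\lambda_j/\log j}.$$
Letting $\varepsilon\downarrow0$ proves both eigenvalue estimates, and these give the index. ∎

The next lemma is the key step. It confines the output of an arbitrary rule to a random subspace whose distribution does not depend on the rule.

Let the rule see $n'\ge n$ observations: the training set, and possibly further independent observations from the mixture of the classes. Write them as the columns of $LX^T$. Each row of $X$ is $\Theta y_i+z$ for the appropriate class $i$.

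**Lemma 8.** *For the ensemble (12) and any rule, there is, on an enlarged probability space, an $\infty\times q$ standard normal matrix $\Gamma'$ independent of $X$ with the following property. For every $g$ in the piling subspace of $G_n$, the vector $v=L^Tg$ satisfies*
$$v\in\mathrm{range}[\,\Lambda X^T\ \ \Lambda^{1/2}\Gamma'\,],\qquad Zv=0 . \tag{13}$$

*Proof.* The second condition is $A_3^Tg=0$. For the first, condition on $X$ and let $p_1,\dots,p_{n'}$ be an orthonormal basis of $\mathrm{range}(\Lambda^{1/2}X^T)\subset\ell^2$. The vectors $\zeta_r=\sum_jp_{rj}\xi_j$ are independent $N(0,\Omega)$ vectors, and the observations are linear combinations of them with coefficients determined by $X$.

The residuals $\xi_j-\sum_rp_{rj}\zeta_r$ are jointly Gaussian with the $\zeta_r$ and uncorrelated with them. Take independent copies $\zeta_r'$ of the $\zeta_r$, and put
$$\tilde\xi_j=\xi_j+\sum_rp_{rj}(\zeta_r'-\zeta_r).$$
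The $\tilde\xi_j$ are then independent $N(0,\Omega)$ vectors. They are independent of $X$, of the observations, and of the randomization of the rule.

Choose, measurably in the observations and the output, a basis $g_1,\dots,g_q$ of the piling subspace that is orthonormal for the inner product $g^T\Omega g'$. The numbers $\Gamma'_{ja}=\tilde\xi_j^Tg_a$ are independent standard normal variables, independent of $X$. Finally,
$$(L^Tg_a)_j=\sqrt{\lambda_j}\,\Gamma'_{ja}+\sqrt{\lambda_j}\sum_rp_{rj}(\zeta_r-\zeta_r')^Tg_a ,$$
and the last term is the $j$th entry of a vector in $\mathrm{range}(\Lambda X^T)$. ∎

**Theorem 9.** *Let $\beta\in[0,1)$, $F\succ0$, and $l\ge q$, and consider any selection rule with $l$ columns. For almost every problem of the ensemble (12), almost surely,*
$$\limsup J(G_n)\le J^*-\mathcal L(\beta,F,l). \tag{14}$$
*If $l=q$, then moreover $M(G_n)\preceq F_\beta+o(1)I$.*

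*Proof.* Let $\mathcal V_n$ be the image under $L^T$ of the piling subspace of $G_n$. We work under the joint distribution of the problem and the samples; Fubini's theorem then gives the statement. Arguments 1 and 2 show that
$$M(\mathcal V_n)\preceq F_\beta+o(1)I \tag{15}$$
for $\beta>0$ and $\beta=0$, respectively. Argument 3 deduces (14).

*Argument 1.* Let $\beta>0$ and $n'=n$. We have $X^TO=[\sqrt nD_0\ \ \sqrt nD\ \ Z^T]$, up to the sign of the first column, where $\bar\theta_n=\Theta\sum_i(n_i/n)y_i\to0$. The linear map
$$v\mapsto v-\Lambda Z^T(Z\Lambda Z^T)^{-1}Zv$$
is defined on the range in (13), because the series involved converge almost surely. It fixes every $v$ with $Zv=0$. It sends $\Lambda Z^T$ to zero, and it sends $\Lambda D$, $\Lambda D_0$, and $\Lambda^{1/2}\Gamma'$ to multiples of $V_1$, $V_2$, and $V_3$. By Lemma 8,
$$\mathcal V_n\subset\mathrm{range}[V_1\ V_2\ V_3].$$
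The sequence $\lambda_j$ has index $\beta$, so Lemma 4 gives (15).

*Argument 2.* Let $\beta=0$. For later use we allow $n'/n\to1+\gamma$ with $0\le\gamma<\infty$, and we prove
$$M(\mathcal V_n)\preceq\frac\gamma{1+\gamma}F+o(1)I. \tag{16}$$
The case $\gamma=0$ is (15). Fix $\varepsilon\in(0,1/4)$, and put $j_1=\lceil(1+\varepsilon)n'\rceil$, $j_2=\lceil(1+2\varepsilon)n'\rceil$, and $\mathcal I=\{q+1,\dots,j_1\}$.

Let $x_j$ be the columns of $X$, which are standard normal for $j>q$, and let $w_j^T$ be the rows of $\Gamma'$. A vector $v$ satisfying (13) has the form
$$v_j=\sqrt{\lambda_j}\,u_j,\qquad u_j=\sqrt{\lambda_j}\,x_j^Ta+w_j^Tb,\qquad a\in\mathbf R^{n'},\ b\in\mathbf R^q .$$
Put $S=\|u_{\mathcal I}\|$, so that $S\le\|v\|/\sqrt{\lambda_{j_1}}$. The estimates below hold eventually, simultaneously for all such $v$.

Project $u_{\mathcal I}$ onto the orthogonal complement of the range of $(\Lambda^{1/2}X^T)_{\mathcal I}$. This complement has dimension at least $\varepsilon n'/2$ and is independent of $\Gamma'$, so (G3) gives $\|b\|\le S$. By (G2) and (G3), $\|\Gamma'_{\mathcal I}\|\le3\sqrt{n'}$ and the least singular value of $(X^T)_{\mathcal I}$ is at least $1$. Hence $\sqrt{\lambda_{j_1}}\|a\|\le4\sqrt{n'}S$, and
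$$|v_j|\le4\sqrt{n'}\,S\sqrt{\lambda_j}\,(\|x_j\|+\|w_j\|)\qquad(j>j_2).$$
The sum $\sum_{j>j_2}\sqrt{\lambda_j}(1+\|z_j\|)(\|x_j\|+\|w_j\|)$ has expectation at most $Cn'\sqrt{\lambda_{j_2}}$. By Markov's inequality it is eventually at most $n'^3\sqrt{\lambda_{j_2}}$. Therefore
$$\sum_{j>j_2}(1+\|z_j\|)|v_j|\le4n'^{7/2}e^{-(j_2-j_1)/2}\|v\|=o(\|v\|). \tag{17}$$

Let $Z'$ consist of the first $j_2$ columns of $Z$, and let $v'$ consist of the first $j_2$ entries of $v$. Since $Zv=0$, (17) gives $\|Z'v'\|=o(\|v\|)$. By (G3), the least nonzero singular value of $Z'$ is at least $1$. Thus $v$ is within $o(\|v\|)$ of $\ker Z'\subset\mathbf R^{j_2}$, uniformly in $v$, and so
$$M(\mathcal V_n)\preceq M(\ker Z')+o(1)I .$$
The kernel is a uniformly distributed subspace of dimension $j_2-\nu$. Concentration of the beta distribution and polarization give
$$M(\ker Z')\to\Big(1-\frac1{(1+2\varepsilon)(1+\gamma)}\Big)F .$$
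Letting $\varepsilon\downarrow0$ proves (16).

*Argument 3.* Put $s=l-q$. We may assume $s<q$, since otherwise (14) is trivial. Define
$$E=R(F)-R(M(G_n)),\qquad E_0=R(F)-R(M(\mathcal V_n)).$$
The map $R$ is continuous and operator monotone, so (15) gives $E_0\succeq\delta_\beta(F)-o(1)I$. By Lemma 2, $E\succeq0$ and $E_0-E$ has rank at most $s$. Order the eigenvalues decreasingly. Weyl's inequality shows that the $i$th eigenvalue of $E$ is at least the $(i+s)$th eigenvalue of $E_0$, for $i\le q-s$. Summing, we obtain
$$J^*-J(G_n)=\mathrm{Trace}\,E\ge\mathcal L(\beta,F,l)-o(1).$$
For $l=q$ we have $M(G_n)=M(\mathcal V_n)$, so the last claim is (15). ∎

The obstruction in Theorem 9 is a lack of information. The next result shows that every problem has nearly lossless solutions with $q$ columns, and determines how much unlabeled data is needed to find them.

**Theorem 10.** *Let $l=q$, and let the rule also see $n_u$ independent unlabeled observations from the mixture of the classes.*

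(i) *If $n_u/n\to\infty$, there is a rule for which $M(G_n)\to F$ for every problem.*

(ii) *If $n_u/n\to\gamma<\infty$, then for every rule and almost every problem of the ensemble of index $0$,*
$$M(G_n)\preceq\frac\gamma{1+\gamma}F+o(1)I .$$

*Proof.* Part (ii) is (16). For (i), let $\mathcal H_p$ be spanned by the first $p=\lfloor n_u/8\rfloor$ vectors of a fixed orthonormal basis. Let $S'$ be the total scatter operator of the unlabeled sample. Eventually,
$$c\,n_u\|L^Tu\|^2\le u^TS'u\le Cn_u\|L^Tu\|^2\qquad(u\in\mathcal H_p). \tag{18}$$
For the lower bound, condition on the hidden labels and apply (G3) to the within-class part of $S'$, in a $\Sigma$-orthonormal basis of $\mathcal H_p$. For the upper bound, center the sample at $\mu$, and use (G2) together with $\|B^Tu\|\le C\|L^Tu\|$.

For each column $\hat g_a$ of $\hat G$, let $u_a\in\mathcal H_p$ minimize $u^TS'u$ subject to
$$A_2^Tu=0,\qquad A_3^Tu=-A_3^T\hat g_a .$$
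If this fails, the rule returns $G_n^0$. On $\mathcal H_p\cap\ker B^T$, in a $\Sigma$-orthonormal basis, $[A_2\ A_3]^T$ is a standard normal matrix with $n-1$ rows and at least $p-q$ columns. By (G3), there is eventually a feasible $u$ with
$$\|L^Tu\|^2\le4\|A_3^T\hat g_a\|^2/p\le4\nu\hat F_{aa}/p .$$
By (18), $\|L^Tu_a\|^2=O(n/p)\to0$.

The matrix $G=\hat G+[u_1\cdots u_q]$ satisfies $A_3^TG=0$ and $\hat B^TG=\hat F\succ0$. By Lemma 1, its range is that of a solution. By Lemma 5, $L^TG\to\Theta$, and hence $M(G)\to F$. ∎

We finally translate these results into classification errors, for rules that use only the training set.

**Corollary 11.**

(i) *Let $l=q$, and fix $\beta\in[0,1]$ and $F$. The minimum-norm solution satisfies $\limsup e(G_n^0)\le\mathcal E(F_\beta)$ on every problem with this index and this matrix $F$. Every rule satisfies $\liminf e(G_n)\ge\mathcal E(F_\beta)$ on some such problem. For two equiprobable classes $\mathcal E(F_\beta)$ equals (1). For $\beta=0$ it equals $1-\max_i\pi_i$, the error of guessing the most probable class.*

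(ii) *A rule with $l\ge q$ columns for which $e(G_n)$ converges to the Bayes error on every problem exists if and only if $l\ge2(k-1)$.*

*Proof.* Part (i) follows from Lemma 2 and Theorems 6 and 9. The lower bound is trivial for $\beta=1$, and the upper bound is trivial for $\beta=0$. For two equiprobable classes, $\mathcal E(M)=\Phi(-\sqrt M)$ and $F=\Delta^2/4$.

Sufficiency in (ii) is Theorem 6(iii). If $l<2q$ and $\beta<1$, then $\mathcal L>0$. By (14), the limit points of $M(G_n)$ lie in the compact set
$$\{M:\ 0\preceq M\preceq F,\ \mathrm{Trace}\,R(M)\le J^*-\mathcal L\}.$$
This set does not contain $F$. By Lemma 2(iii), $\liminf e(G_n)>\mathcal E(F)$. ∎

In summary, Theorems 6 and 9 show that $J^*-\mathcal L(\beta,F,l)$ is exactly the best limit of the criterion that can be guaranteed over all problems with given $\beta$ and $F$. Each column beyond the first $q$ removes one of the $q$ losses $\delta_\beta(f_i)$, where the $f_i$ are the eigenvalues of $F$. No rule can guarantee more.

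## 4. Algorithm and numerical values

### 4.1. A ULDA algorithm with 2(k − 1) columns

The rule of Theorem 6(iii) needs only inner products of the data. Like the algorithm of [1], it uses no eigendecomposition or singular value decomposition.

**Algorithm 1.** *Input:* data matrix $A$ and class labels. *Output:* a solution $G$ of (2) with $l=2q$.

1. Form $A_2$ and $A_3$, and compute an economic QR factorization of $[A_3\ A_2]$. Let $G'$ consist of the last $q$ columns of the orthonormal factor; they span the range of the minimum-norm solution.
2. Compute $\hat G$ in (11) by a linear solve of order $n-1$ in the coordinates of that factor.
3. Compute the triangular factor $R'$ in an economic QR factorization of $[A_2\ A_3]^T[G'\ \hat G]$, and return $G=[G'\ \hat G]R'^{-1}$. If the columns are dependent, first replace the redundant ones by vectors of $\mathrm{range}(S_t)$.

For data stored in $\mathbf R^m$, the cost is $O(mn^2)$ operations.

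The reduced data should be classified by the largest of the scores
$$y_i^T\hat G^T(h-\bar c)-\tfrac12y_i^T\hat Fy_i+\log\pi_i ,$$
where $\bar c$ is the global centroid. These scores depend on $h$ only through $G^Th$. By Lemma 5 they converge in probability to the Bayes scores. Nearest-centroid classification would discard the gain, since all class centroids agree in the added columns.

### 4.2. Numerical values

Table 1 evaluates formula (1); it does not report an experiment. The column $\beta=1/2$ corresponds to the eigenvalue decay of Brownian motion.

**Table 1.** *Best limiting error (%) that a rule can guarantee for two equiprobable classes with $\Delta=4$.*

| | $\beta=1$ | $\beta=1/2$ | $\beta=1/4$ | $\beta=1/8$ | $\beta=0$ |
|---|---|---|---|---|---|
| $l=1$ | 2.3 | 9.1 | 17.9 | 26.1 | 50.0 |
| $l=2$ | 2.3 | 2.3 | 2.3 | 2.3 | 2.3 |

Formula (1) coincides with the known limiting error of Fisher's rule when the ratio of dimension to sample size tends to $1-\beta$; see [28]. The training ratio of between-class to within-class distance orders the two rows in the opposite way. It equals $q/(l-q)$, which is infinite in the first row and $1$ in the second.

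### 4.3. Conclusions

For Gaussian classes with a common covariance in a Hilbert space, we have determined the best limiting class separation that a selection among the ULDA solutions can guarantee, for every index $\beta$ and every fixed number $l\ge k-1$ of columns. With $k-1$ columns, the minimum-norm solution recommended in [1] cannot be improved in the worst case, although it loses information whenever $0<\beta<1$ and can lose all of it when $\beta=0$. Exactly $2(k-1)$ columns are needed to keep all information on every problem.

These statements are asymptotic and give no rates. The lower bound is a worst case over covariances of a given index, so a rule with prior knowledge of the eigenvectors may do better on particular problems.
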